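\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{xspace}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\newcommand{\para}[1]{\medskip\noindent\textbf{#1}~}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Scal}{\mathcal{S}}
\newcommand{\Acal}{\mathcal{A}}
\newcommand{\Tcal}{\mathcal{T}}
\newcommand{\Ecal}{\mathcal{E}}
\newcommand{\Rmax}{R_{\max}}
\newcommand{\Vmax}{V_{\max}}
\newcommand{\CS}{C_{\Scal}}
\newcommand{\CA}{C_{\Acal}}
\newcommand{\epsdct}{\epsilon_{\mathrm{dct}}}
\newcommand{\epsF}{\epsilon_{\mathrm{approx}}}
\newcommand{\ls}{l^\star}
\newcommand{\bvft}{\texttt{BVFT}\xspace}
\newcommand{\bvftpe}{\texttt{BVFT-PE}\xspace}

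\title{An Elementary Proof of the BVFT Guarantee\\ for Off-Policy Evaluation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Zhang and Jiang \cite{ZJ21} showed that \bvftpe, a tournament among candidate $Q$-functions, selects an accurate estimate of $Q^\pi$ from offline data whenever one of the candidates is accurate. Their proof adapts the analysis of Xie and Jiang \cite{XJ21}, which builds an auxiliary MDP for each comparison and uses two covering arguments. We give a one-page proof that works on the sample and uses no tool beyond Hoeffding's inequality. The algorithm, the assumptions and the error bound are unchanged, and the required sample size is smaller by a constant factor. The same argument proves the original guarantee of \cite{XJ21} for $Q^\star$.
\end{abstract}

\section{Introduction and Related Works}
\label{sec:intro}

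Tuning an off-policy evaluation method means choosing among several estimates of $Q^\pi$ with only logged transitions at hand. The squared TD error is biased for this purpose when transitions are stochastic \cite{Bai95}. The Batch Value-Function Tournament (\bvft) of \cite{XJ21} avoids the bias by comparing candidates in pairs and averaging TD targets over a partition that the pair defines. The main theorem of \cite{ZJ21}, their Theorem 4, is a finite-sample guarantee for \bvftpe, the policy-evaluation version of this method.

The algorithm only computes averages, yet its analysis has many parts. The proof in \cite{ZJ21} carries over the following chain from \cite{XJ21}. The population limit of the averaging step is identified with the Bellman operator of an auxiliary MDP $M_\phi$ (Lemma 3 there). This MDP is shown to inherit the coverage assumption (Lemma 6), and the true value function is shown to be an approximate fixed point of its operator (Lemma 7). The empirical operator is compared with the population one by a least-squares bound with covering numbers (Lemmas 8 and 9). Empirical and population norms are then compared uniformly over a function class, by a second covering argument, Bernstein's inequality and a case distinction (Lemma 10). These pieces are assembled in Proposition 5 there and applied to the tournament. Most of this effort goes into passing to a population operator that the algorithm never uses, which raises a question:
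\begin{center}
\textbf{Can the guarantee be read off directly from the averages that \bvftpe computes?}
\end{center}

We know of no later work that does so. The exposition in \cite[Section 5.3]{JX25} also relies on $M_\phi$. A finite-horizon version of \bvft is analyzed in \cite[Theorem F.1]{JRSW24} in terms of the concentrability of an aggregated model, a notion that \cite{AHKJ26} relates to coverage in linear off-policy evaluation. The tournaments of \cite{LZA+25} and \cite{LSK26} dispense with partitions, but they are different algorithms and are analyzed under different assumptions (matrix conditioning, coercivity, or estimated occupancy ratios).

This paper answers the question affirmatively, and makes two contributions:
\begin{enumerate}[leftmargin=*, itemsep=2pt]
\item We prove \cite[Theorem 4]{ZJ21} in full, including its misspecification term, from two short lemmas (Section~\ref{sec:proof}). The first says that, without noise, the averaged TD target lies in a band around $Q^\pi$ at \emph{every} data point. Hence the loss detects whatever part of a candidate's error sticks out of the band. That part is a single function which does not depend on the data, so the second lemma needs only Hoeffding's inequality. No auxiliary MDP, population projection or covering number appears.
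\item We show that replacing one inequality gives the main theorem of \cite{XJ21} as well (Appendix~\ref{app:qstar}).
\end{enumerate}

Several ingredients have precedents. That averaging preserves pointwise bounds is the basis of \cite{Gor95}. That a bounded transition density turns weighted error bounds into pointwise ones is familiar from \cite{Mun03, Mun07}. Maximizing over all covered distributions in order to close the recursion is the device of \cite{XJ21}. A footnote of that paper also mentions cell-by-cell concentration, and sets it aside as messier; it becomes easy here because we need it only in the empirical norm. Finally, splitting an error at a threshold, so that only the part above the threshold pays for distribution shift, is the idea behind disagreement-based regression \cite{ACK24} and the variational formula for conditional value-at-risk \cite{RU00}. What we add is a choice of threshold, proportional to the candidate's own unknown error up to approximation terms, that makes the population operator unnecessary.

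\section{Preliminaries}
\label{sec:prelim}

\para{Markov Decision Processes (MDPs)}
Consider an MDP with finite state and action spaces $\Scal$ and $\Acal$, transition kernel $P$, rewards $R(s,a)\in[0,\Rmax]$, discount factor $\gamma\in[0,1)$ and initial distribution $d_0$. Let $\Vmax:=\Rmax/(1-\gamma)$. Fix a policy $\pi$, possibly stochastic, and write $f(s,\pi):=\EE_{a\sim\pi(\cdot|s)}[f(s,a)]$. The value function $Q^\pi$ takes values in $[0,\Vmax]$ and satisfies $Q^\pi=\Tcal^\pi Q^\pi$, where
\[
(\Tcal^\pi f)(s,a):=R(s,a)+\gamma\,\EE_{s'\sim P(\cdot|s,a)}[f(s',\pi)].
\]

\para{Offline Data}
The dataset $D$ consists of $n$ independent tuples $(s,a,r,s')$ with $(s,a)\sim\mu$, $r=R(s,a)$ and $s'\sim P(\cdot|s,a)$. The coverage assumption is that of \cite{XJ21, ZJ21}.

\begin{assumption}\label{asm:con}
The distribution $\mu$ has full support, and there are constants $\CS,\CA\ge1$ such that, for all $s,a,s'$,
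\[
\mu(a|s)\ge 1/\CA,\qquad P(s'|s,a)\le\CS\,\mu(s'),\qquad d_0(s)\le \CS\,\mu(s).
\]
We set $C:=\CS\CA$.
\end{assumption}

\para{Norms}
Let $\|f\|_{2,\nu}^2:=\EE_\nu[f^2]$, and let $\|f\|_{2,D}^2$ be the average of $f(s,a)^2$ over $D$. Errors are measured in the norm
\[
\|f\|_C:=\sup_{\nu:\,\|\nu/\mu\|_\infty\le C}\|f\|_{2,\nu},
\]
where $\nu$ ranges over distributions on $\Scal\times\Acal$. Clearly $\|f\|_C\le\|f\|_\infty$ and $\|f\|_C\le\sqrt C\,\|f\|_{2,\mu}$.

\para{Hoeffding's Inequality \cite{Hoe63}}
If $Z$ is the average of $m$ independent random variables with values in $[0,B]$, and $t>0$, then each of the events $Z-\EE Z\ge t$ and $\EE Z-Z\ge t$ has probability at most $\exp(-2mt^2/B^2)$.

\section{Background: \bvftpe and Its Guarantee}
\label{sec:background}

We are given candidates $Q^1,\dots,Q^L:\Scal\times\Acal\to[0,\Vmax]$, fixed independently of $D$, and a resolution $\epsdct\in(0,\Vmax)$. Let $\ls$ minimize $\|Q^l-Q^\pi\|_\infty$ over $l$, and let $\epsF$ be the minimum value.

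\para{Partitions}
Each $Q^i$ is rounded to a function $\bar Q^i$ that satisfies $\|\bar Q^i-Q^i\|_\infty\le\epsdct$ and takes at most $\Vmax/\epsdct$ values.\footnote{As in \cite{XJ21}, cut $[0,\Vmax]$ into $\lceil \Vmax/(2\epsdct)\rceil\le\Vmax/\epsdct$ equal intervals and round to the midpoints.} The \emph{cells} of a pair $(i,j)$ are the level sets of the map $(s,a)\mapsto(\bar Q^i(s,a),\bar Q^j(s,a))$. Their number is at most
\[
K:=(\Vmax/\epsdct)^2.
\]

\para{Loss}
For each pair $(i,j)$, the algorithm fits the TD targets $r+\gamma Q^i(s',\pi)$ by least squares, over the $[0,\Vmax]$-valued functions that are constant on each cell. Call the fit $g_{i,j}$; it is the empirical version of $\Tcal^\pi_{\mathcal{G}_{i,j}}Q^i$ in the notation of \cite{ZJ21}. The targets lie in $[0,\Vmax]$, so on each cell that contains data, $g_{i,j}$ is the average of the targets in that cell. Its values on other cells play no role. The output $\hat Q$ is any candidate that minimizes
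\[
\Ecal(i):=\max_j\|Q^i-g_{i,j}\|_{2,D}.
\]

\begin{theorem}[{\cite[Theorem 4]{ZJ21}, with an explicit sample size}]\label{thm:main}
Let Assumption~\ref{asm:con} hold, let $\epsilon,\delta\in(0,1)$, and set $\epsdct=\frac{\epsilon\Rmax}{8\sqrt C}$, so that $K=\frac{64C}{\epsilon^2(1-\gamma)^2}$. If
\begin{equation}\label{eq:n}
n\ \ge\ \frac{K^2}{2}\ln\frac{5LK}{\delta}\ =\ \tilde O\left(\frac{C^2\ln(L/\delta)}{\epsilon^4(1-\gamma)^4}\right),
\end{equation}
then, with probability at least $1-\delta$,
\[
\|\hat Q-Q^\pi\|_C\le\epsilon\,\Vmax+\frac{(2+4\sqrt C)\,\epsF}{1-\gamma}.
\]
\end{theorem}

For $\epsilon\ge1$ the bound holds trivially, since both functions take values in $[0,\Vmax]$. The proof in \cite{ZJ21} asks for $n\ge 82K^2\ln(160L\sqrt K/\delta)$, which is at least $82$ times the requirement in Eq.~\eqref{eq:n}.

\section{Analyzing \bvftpe on the Sample}
\label{sec:proof}

Call a pair $(i,j)$ \emph{relevant} if $\ls\in\{i,j\}$. Let $h_{i,j}$ be the noiseless version of $g_{i,j}$: on each cell that contains data, it is the average of $(\Tcal^\pi Q^i)(s,a)$ over the data points in that cell. For each candidate, define a \emph{band width} and an \emph{excess error} by
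\[
\tau_i:=\gamma\|Q^i-Q^\pi\|_C+2(\epsdct+\epsF),
\qquad
u_i:=\max\{|Q^i-Q^\pi|-\tau_i,\ 0\}.
\]
The number $\tau_i$ and the function $u_i$ do not depend on $D$.

\para{Step 1: The Noiseless Fit Stays in the Band}
The first lemma holds for every dataset.

\begin{lemma}\label{lem:band}
If $(i,j)$ is relevant, then $|h_{i,j}-Q^\pi|\le\tau_i$ at every data point.
\end{lemma}

\begin{proof}
Fix any $(s,a)$ and let $\nu(s',a'):=P(s'|s,a)\,\pi(a'|s')$. By Assumption~\ref{asm:con}, $\nu(s',a')\le\CS\,\mu(s')\le C\mu(s',a')$. Since $Q^\pi=\Tcal^\pi Q^\pi$, Jensen's inequality gives
\begin{equation}\label{eq:backup}
\big|(\Tcal^\pi Q^i-Q^\pi)(s,a)\big|=\gamma\,\big|\EE_\nu[Q^i-Q^\pi]\big|\le\gamma\|Q^i-Q^\pi\|_C.
\end{equation}
Also, $Q^\pi$ is within $\epsdct+\epsF$ of $\bar Q^{\ls}$, which is constant on each cell of a relevant pair. So two values of $Q^\pi$ on one cell differ by at most $2(\epsdct+\epsF)$. It follows that $|(\Tcal^\pi Q^i)(\tilde s,\tilde a)-Q^\pi(s,a)|\le\tau_i$ whenever $(\tilde s,\tilde a)$ and $(s,a)$ share a cell. Now average over the data points $(\tilde s,\tilde a)$ in the cell of $(s,a)$.
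\end{proof}

\para{Step 2: Controlling the Randomness}
Every estimate we need concerns a scalar average.

\begin{lemma}\label{lem:hoeffding}
If Eq.~\eqref{eq:n} holds, then with probability at least $1-\delta$,
\begin{enumerate}[label=\textup{(\alph*)}, itemsep=0pt]
\item $\|g_{i,j}-h_{i,j}\|_{2,D}\le\epsdct$ for every relevant pair $(i,j)$, and
\item $\|u_i\|_{2,\mu}\le\|u_i\|_{2,D}+\epsdct$ for every $i$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $p:=\exp(-2n/K^2)$, so that $p\le\delta/(5LK)$.

(a) Condition on the $n$ state-action pairs in $D$. The TD targets of $Q^i$ are then independent, lie in $[0,\Vmax]$, and have means $(\Tcal^\pi Q^i)(s,a)$. On a cell with $m\ge1$ data points, Hoeffding's inequality with $t^2=n\epsdct^2/(Km)$ shows that
\[
m\,(g_{i,j}-h_{i,j})^2\le n\epsdct^2/K,
\]
except with probability $2p$. Summing over the at most $K$ cells and dividing by $n$ gives (a).

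(b) The fixed function $u_i^2$ takes values in $[0,\Vmax^2]$. Hoeffding's inequality with $t=\epsdct^2$ shows that $\|u_i\|_{2,\mu}^2\le\|u_i\|_{2,D}^2+\epsdct^2$, except with probability $p$. Taking square roots gives (b).

There are fewer than $2L$ relevant pairs, so the total failure probability is at most $(4LK+L)p\le\delta$.
\end{proof}

\para{Step 3: Comparing the Winner with the Best Candidate}
We use Lemma~\ref{lem:band} twice, once to bound the loss of $Q^{\ls}$ from above and once to bound the loss of the winner from below.

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:main}}]
Work on the event of Lemma~\ref{lem:hoeffding}. Note that $\tau_{\ls}\le3\epsF+2\epsdct$. For any $j$, the triangle inequality along $Q^{\ls}$, $Q^\pi$, $h_{\ls,j}$, $g_{\ls,j}$ gives $\|Q^{\ls}-g_{\ls,j}\|_{2,D}\le\epsF+\tau_{\ls}+\epsdct$. Hence the winner $\hat Q=Q^i$ satisfies
\[
\Ecal(i)\le\Ecal(\ls)\le4\epsF+3\epsdct.
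\]
By Lemma~\ref{lem:band}, $u_i\le|Q^i-h_{i,\ls}|$ at every data point. Applying Lemma~\ref{lem:hoeffding}(b) and then (a),
\[
\|u_i\|_{2,\mu}\le\|Q^i-h_{i,\ls}\|_{2,D}+\epsdct\le\Ecal(i)+2\epsdct\le4\epsF+5\epsdct.
\]
Finally, $|Q^i-Q^\pi|\le\tau_i+u_i$ everywhere, so $\|Q^i-Q^\pi\|_C\le\tau_i+\sqrt C\,\|u_i\|_{2,\mu}$. Substituting the definition of $\tau_i$ and rearranging,
\[
(1-\gamma)\|Q^i-Q^\pi\|_C\le(2+4\sqrt C)\,\epsF+(2+5\sqrt C)\,\epsdct.
\]
Since $C\ge1$, the last term is at most $8\sqrt C\,\epsdct=\epsilon\Rmax$. Dividing by $1-\gamma$ completes the proof.
\end{proof}

\section{Discussion and Conclusion}
\label{sec:discuss}

The guarantee of \bvftpe follows from a pointwise bound on cell averages together with Hoeffding's inequality. We close with remarks on the mechanism and the scope of the argument.

\para{Role of the Threshold}
Lemma~\ref{lem:band} also bounds $\|Q^i-Q^\pi\|_{2,D}$ by the loss plus $\tau_i$ and a noise term. Changing measure at that point would multiply $\tau_i$ by $\sqrt C$, and the recursion would close only if $\gamma\sqrt C<1$. Subtracting $\tau_i$ first means that only $u_i$ pays the factor $\sqrt C$. The same step removes the need for uniform convergence, because the function we transfer from $D$ to $\mu$ is the fixed $u_i$ rather than the random $Q^i-g_{i,j}$.

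\para{Sample Efficiency}
The $1/\epsilon^4$ rate is the same as in \cite{ZJ21}. In our proof it comes from asking the noise on $K$ cells, of order $\Vmax\sqrt{K/n}$, to be at most $\epsdct=\Vmax/\sqrt K$. This already requires $n$ of order $K^2$, which is why the crude estimate in Lemma~\ref{lem:hoeffding}(b) costs nothing further.

\para{Weaker Coverage}
Assumption~\ref{asm:con} enters only through Eq.~\eqref{eq:backup}, so Theorem~\ref{thm:main} holds for any $C$ such that $P(s'|s,a)\,\pi(a'|s')\le C\mu(s',a')$ for all $s,a,s',a'$. This pointwise condition is essential to our argument, and we make no claim about the guarantees under aggregated concentrability in \cite{JRSW24}.

\begin{thebibliography}{JRSW24}

\bibitem[ACK24]{ACK24}
Philip Amortila, Tongyi Cao, and Akshay Krishnamurthy.
Mitigating covariate shift in misspecified regression with applications to reinforcement learning.
arXiv:2401.12216, 2024.

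\bibitem[AHKJ26]{AHKJ26}
Philip Amortila, Audrey Huang, Akshay Krishnamurthy, and Nan Jiang.
A unifying view of coverage in linear off-policy evaluation.
arXiv:2601.19030, 2026.

\bibitem[Bai95]{Bai95}
Leemon Baird.
Residual algorithms: Reinforcement learning with function approximation.
In \emph{ICML}, 1995.

\bibitem[Gor95]{Gor95}
Geoffrey J. Gordon.
Stable function approximation in dynamic programming.
In \emph{ICML}, 1995.

\bibitem[Hoe63]{Hoe63}
Wassily Hoeffding.
Probability inequalities for sums of bounded random variables.
\emph{Journal of the American Statistical Association}, 58(301):13--30, 1963.

\bibitem[JRSW24]{JRSW24}
Zeyu Jia, Alexander Rakhlin, Ayush Sekhari, and Chen-Yu Wei.
Offline reinforcement learning: Role of state aggregation and trajectory data.
arXiv:2403.17091, 2024.

\bibitem[JX25]{JX25}
Nan Jiang and Tengyang Xie.
Offline reinforcement learning in large state spaces: Algorithms and guarantees.
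arXiv:2510.04088, 2025.

\bibitem[KL02]{KL02}
Sham Kakade and John Langford.
Approximately optimal approximate reinforcement learning.
In \emph{ICML}, 2002.

\bibitem[LSK26]{LSK26}
Lars van der Laan, Vasilis Syrgkanis, and Nathan Kallus.
Model selection for off-policy evaluation via Bellman tournaments.
arXiv:2610.35748, 2026.

\bibitem[LZA+25]{LZA+25}
Pai Liu, Lingfeng Zhao, Shivangi Agarwal, Jinghan Liu, Audrey Huang, Philip Amortila, and Nan Jiang.
Model selection for off-policy evaluation: New algorithms and experimental protocol.
In \emph{NeurIPS}, 2025. arXiv:2502.08021.

\bibitem[Mun03]{Mun03}
R\'emi Munos.
Error bounds for approximate policy iteration.
In \emph{ICML}, 2003.

\bibitem[Mun07]{Mun07}
R\'emi Munos.
Performance bounds in $L_p$-norm for approximate value iteration.
\emph{SIAM Journal on Control and Optimization}, 46(2):541--561, 2007.

\bibitem[RU00]{RU00}
R. Tyrrell Rockafellar and Stanislav Uryasev.
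Optimization of conditional value-at-risk.
\emph{Journal of Risk}, 2(3):21--41, 2000.

\bibitem[XJ21]{XJ21}
Tengyang Xie and Nan Jiang.
Batch value-function approximation with only realizability.
In \emph{ICML}, 2021. arXiv:2008.04990.

\bibitem[ZJ21]{ZJ21}
Siyuan Zhang and Nan Jiang.
Towards hyperparameter-free policy selection for offline reinforcement learning.
In \emph{NeurIPS}, 2021. arXiv:2110.14000.

\end{thebibliography}

\appendix

\section{Extension to $Q^\star$}
\label{app:qstar}

The original \bvft is the algorithm of Section~\ref{sec:background} with TD targets $r+\gamma\max_{a'}Q^i(s',a')$. It returns the greedy policy $\hat\pi$ of $\hat Q$. Let $\Tcal$ be the Bellman optimality operator, $Q^\star$ its fixed point, and $\pi^\star$ the greedy policy of $Q^\star$. Let $J(\cdot)$ denote the expected discounted return from $d_0$. In this appendix, $\epsF:=\min_l\|Q^l-Q^\star\|_\infty$.

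\begin{proposition}[{\cite[Theorem 2]{XJ21}}]
Let Assumption~\ref{asm:con} hold, let $\epsilon,\delta\in(0,1)$, and set $\epsdct=\frac{(1-\gamma)^2\epsilon\Vmax}{16\sqrt C}$. With $\tilde O\big(\frac{C^2\ln(L/\delta)}{\epsilon^4(1-\gamma)^8}\big)$ samples, \bvft satisfies, with probability at least $1-\delta$,
\[
J(\pi^\star)-J(\hat\pi)\le\epsilon\,\Vmax+\frac{(4+8\sqrt C)\,\epsF}{(1-\gamma)^2}.
\]
\end{proposition}

\begin{proof}
Section~\ref{sec:proof} uses two facts about the targets: they lie in $[0,\Vmax]$, and their conditional mean obeys Eq.~\eqref{eq:backup}. The first still holds. For the second, fix $(s,a)$ and let $\nu$ be the law of $(s',a')$, where $s'\sim P(\cdot|s,a)$ and $a'$ maximizes $|Q^i-Q^\star|(s',\cdot)$. Then $\nu\le C\mu$ as before, and
\[
\big|(\Tcal Q^i-Q^\star)(s,a)\big|\le\gamma\,\EE_\nu|Q^i-Q^\star|\le\gamma\|Q^i-Q^\star\|_C.
\]
So Theorem~\ref{thm:main} holds for \bvft, with $Q^\star$ in place of $Q^\pi$.

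Let $d$ be the normalized discounted state occupancy of $\hat\pi$. It is a mixture of $d_0$ and the distributions $P(\cdot|s,a)$, so $d(s)\le\CS\,\mu(s)$. Pairing $d$ with any policy therefore gives a state-action distribution bounded by $C\mu$. The performance difference identity \cite{KL02} states that
\[
(1-\gamma)\big(J(\pi^\star)-J(\hat\pi)\big)=\EE_{s\sim d}\big[Q^\star(s,\pi^\star)-Q^\star(s,\hat\pi)\big].
\]
Since $\hat Q(s,\pi^\star)\le\hat Q(s,\hat\pi)$, the right side is at most $2\|\hat Q-Q^\star\|_C$. Now apply Theorem~\ref{thm:main} with $(1-\gamma)\epsilon/2$ in place of $\epsilon$.
\end{proof}

\end{document}
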